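\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amssymb,mathtools,enumerate}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{pro}{\textbf{Proposition}}
\newtheorem{fact}{\textbf{Fact}}
\newtheorem{Definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{rmk}{\textbf{Remark}}
\newtheorem{cnd}{\textbf{Condition}}

\newcommand{\bI}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}

\title{\LARGE \bf Drift of the Common Orientation in Distributed\\ Attitude Estimation on $SO(3)$: Leaders and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider observers that estimate the attitudes of $N$ agents, up to a common orientation, from angular velocities and relative attitude measurements. We ask whether this common orientation stays in place under small measurement errors, when both ends of each edge use the same measurement. For linear average consensus it does. On $SO(3)$, we answer the question for observers that are driven by the relative attitude errors and are, near agreement, smooth, time-invariant and exponentially convergent. If all internal states fade, then either a single agent dictates the common orientation, or arbitrarily small errors make it drift. In general, we determine the least number of non-fading states that prevents drift, for any prescribed first-order weights of the agents. For equal weights this number is $2(N-1)$, even for centralized observers. Finally, on tree graphs, we propose a hybrid distributed observer that attains this number, is free of drift, and is globally asymptotically stable under exact measurements.
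\end{abstract}

\section{Introduction}
A team of satellites or aerial vehicles without an absolute attitude reference can still agree on a frame. Each agent integrates its angular velocity and corrects the result with measurements of its attitude relative to its neighbors. The estimation errors then approach a common orientation, which defines the frame in which the team stores its maps and plans its motion. It is therefore important that this orientation does not wander.

Boughellaba and Tayebi \cite{BT23} proposed two such observers on $SO(3)$ for tree graphs: a continuous one with almost global asymptotic stability, and a hybrid one, built on the potential function of \cite{WT22}, with global asymptotic stability. Related synchronization schemes can be found in \cite{Mayhew12,BT25}. The guarantees in these works concern the relative errors. They do not bound the motion of the common orientation under persistent measurement errors, since this orientation is only neutrally stable. It can be fixed by a leader, as in \cite{LFT26}, but the team then inherits the whole error of one agent, whereas averaging $N$ independent errors of equal variance divides the variance by $N$.

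In Euclidean spaces, averaging is easily protected. Independent noise at the nodes makes the consensus value perform a random walk \cite{XBK07}. However, if both ends of an edge use the same corrupted value, their corrections cancel and the average is conserved exactly, as exploited in \cite{Frasca09}. On manifolds, the limit of gradient consensus is in general not the mean of the initial states \cite{Tron13}. The Riemannian center of mass can be computed by distributed optimization, for instance with an additional gradient tracking state at each agent \cite{Kraisler23}; see also \cite{WangRen26} for distributed optimization on $SO(3)$ over trees. It is also known that topology can rule out globally continuous symmetric means \cite{Eckmann54,CH83}, but this says nothing about nearby attitudes. To the best of our knowledge, it has not been asked whether an attitude observer can average without drifting, or what additional states this requires.

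In this paper, we answer these questions for a class of observers that we call \textit{regular}. They are driven by the relative attitude errors and are, near agreement, smooth, time-invariant and exponentially convergent. The class contains both observers of \cite{BT23}, as well as centralized ones. Our contributions are as follows:
\begin{enumerate}
\item We show that a regular observer whose internal states all fade is drift-free only if its limit is exactly the initial error of one fixed agent. For the observers of \cite{BT23}, an arbitrarily small error on a single edge can carry the common orientation along any smooth path in $SO(3)$.
\item For any first-order weights of the agents, we determine the least number of non-fading states of a drift-free regular observer. For nonnegative scalar weights, of which $\kappa$ are positive, it is $2(\kappa-1)$.
\item On trees, we add two scalar states per edge to the hybrid observer of \cite{BT23}. The resulting scheme keeps global asymptotic stability and equal weights, is drift-free, and attains the lower bound.
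\end{enumerate}
The mechanism behind the drift is a geometric phase. Such phases are well known in dissipative systems with a continuous symmetry \cite{KK91,Landsberg92} and, as coning, in inertial navigation \cite{GR58}. Our contribution is to determine which observers can avoid it, and at what cost.

Section \ref{s2} collects the preliminaries and Section \ref{s3} states the problem. Section \ref{s4} analyzes the drift and gives the minimal memory. Section \ref{s5} presents the hybrid observer. A closed-form example and concluding remarks are given in Sections \ref{s6} and \ref{s7}.

\section{Preliminaries}\label{s2}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_1,e_2,e_3$ for the standard basis of $\R^3$. Let $[x]^\times y=x\times y$, and define $\psi(C)\in\R^3$ by $[\psi(C)]^\times=(C-C^T)/2$. For a unit vector $a$, let $\mathcal R(\theta,a):=\exp(\theta[a]^\times)$ and $P_a:=I_3-aa^T$.

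The identity of $SO(3)^N$ is denoted by $\bI$. Its Lie algebra is $\fg:=(\R^3)^N$, with the bracket $[r,r']_i:=r_i\times r_i'$. A \textit{subalgebra} is a subspace closed under this bracket. For $r\in\fg$, $e^r\in SO(3)^N$ has the components $\exp([r_i]^\times)$. The diagonal of $\fg$ is $\mathcal D:=\{\one\otimes a: a\in\R^3\}$.

\subsection{Graph Theory}
Let $\mathcal G$ be a connected undirected graph with $N\ge2$ vertices and $M$ edges. Each edge is given an arbitrary head and tail. The sets $\mathcal M_i^+$ and $\mathcal M_i^-$ contain the edges whose head, respectively tail, is $i$. The incidence matrix $H=[h_{ik}]$ has $h_{ik}=\pm1$ for $k\in\mathcal M_i^\pm$ and zeros elsewhere, so $\one^TH=0$. Whenever $i,j,k$ appear in one formula, $i$ is the head and $j$ is the tail of edge $k$. For a tree, $M=N-1$ and the least eigenvalue $\lambda$ of $H^TH$ is positive. The maximum degree is denoted by $\bar d$.

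\subsection{Dynamical Systems Tools}
Solutions of hybrid systems are understood as in \cite{GST12}. We also use two classical results.

\begin{fact}[\cite{Fenichel79,Falconer83}]\label{f1}
Let $\mathcal A$ be a smooth $q$-dimensional manifold of equilibria of a smooth system $\dot x=F(x)$. Suppose that, at $x_0\in\mathcal A$, all but $q$ eigenvalues of $DF(x_0)$ have negative real parts. Then the solution from any $x$ near $x_0$ converges to a point $\Phi(x)\in\mathcal A$. Moreover, there are $C^3$ coordinates $(a,b)$ near $x_0$, with $a=\Phi(x)$ and $\mathcal A=\{b=0\}$, in which
\[
\dot a=0,\qquad \dot b=B(a,b)b,
\]
and $B$ is Hurwitz at $x_0$.
\end{fact}

In particular, for $x\in\mathcal A$ near $x_0$, one has $D\Phi(x)=\lim_{t\to\infty}e^{tDF(x)}$. This is a spectral projection of $DF(x)$, so it depends smoothly on $x\in\mathcal A$.

\begin{fact}[\cite{SL91,Liu97}]\label{f2}
Let $X_1,\dots,X_p$ be smooth vector fields, and let $X_{p+1},\dots,X_{p'}$ be iterated Lie brackets of them. Every solution on $[0,T]$ of $x'=\sum_{l\le p'}w_l(s)X_l(x)$, with smooth $w_l$, is a uniform limit of solutions of $x'=\sum_{l\le p}v_l(s)X_l(x)$ with the same initial point and piecewise continuous inputs $v_l$.
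\end{fact}

\section{Problem Statement}\label{s3}
Consider $N$ agents with the kinematics $\dot R_i=R_i[\omega_i]^\times$, where $R_i\in SO(3)$ and the body-frame angular velocity $\omega_i$ is known exactly.

\begin{assumption}\label{a1}
Each edge $k$ provides one measurement $R^y_{ij}$ of $R_i^TR_j$, which is used by both of its agents.
\end{assumption}

Any such measurement can be written as $R_{ij}^y=R_i^TE_k^TR_j$ with $E_k(t)\in SO(3)$. We take $E_k$ piecewise continuous, and we call $\sup_{k,t}\|E_k(t)-I_3\|_F$ the \textit{size} of the measurement error. As in \cite{BT23}, let $\hat R_i$ be the estimate of $R_i$ and let $\tilde R_i:=R_i\hat R_i^T$. The relative error $\bar R_k:=\tilde R_j^T\tilde R_i$ is available to the agents through
\begin{equation}\label{Y}
Y_k:=\hat R_j(R^y_{ij})^T\hat R_i^T=\tilde R_j^TE_k\tilde R_i .
\end{equation}
We consider observers of the form
\begin{equation}\label{obs}
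\dot{\hat R}_i=\hat R_i[\omega_i-\hat R_i^T\sigma_i(Y,z)]^\times,\qquad \dot z=f(Y,z),
\end{equation}
where $Y=(Y_1,\dots,Y_M)$ and $z\in\R^n$, $n\ge 0$, is an internal state. The error dynamics are
\begin{equation}\label{err}
\dot{\tilde R}_i=\tilde R_i[\sigma_i(Y,z)]^\times,\qquad \dot z=f(Y,z).
\end{equation}
For constant $Q\in SO(3)$, the substitution
\begin{equation}\label{sym}
(\tilde R_i,E_k,z)\mapsto(Q\tilde R_i,\,QE_kQ^T,\,z)
\end{equation}
maps solutions to solutions and preserves the size of the error.

\begin{Definition}\label{d1}
An observer is \textit{regular, with $m$ persistent states}, if it has the form \eqref{obs}, with smooth $\sigma$ and $f$, in an open neighborhood of the point $Y_1=\dots=Y_M=I_3$, $z=0$, and if the following hold under exact measurements:
\begin{enumerate}[i)]
\item There is an $m$-dimensional submanifold $Z\ni0$ of $\R^n$ such that $\mathcal A:=\{\tilde R_1=\dots=\tilde R_N,\ z\in Z\}$ consists of equilibria of \eqref{err}.
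\item All but $3+m$ eigenvalues of the linearization of \eqref{err} at $(\bI,0)$ have negative real parts.
\end{enumerate}
\end{Definition}

Thus $m$ counts the internal states that do not fade. The number $n-m$ of fading states is unrestricted. The observer need not be distributed, and it may be hybrid outside the neighborhood.

By Fact \ref{f1}, under exact measurements, the solution from $(\tilde R,z)$ near $(\bI,0)$ has a limit with common orientation $R_\infty(\tilde R,z)$ and internal state $z_\infty(\tilde R,z)$. We define the \textit{weights} $W=[W_1\ \cdots\ W_N]$, $W_i\in\R^{3\times3}$, by
\[
R_\infty(e^r,0)=I_3+\Big[\sum_iW_ir_i\Big]^\times+O(\|r\|^2).
\]
By \eqref{sym}, $\sum_iW_i=I_3$, so $\fg=\ker W\oplus\mathcal D$. Since $D\Phi=\lim e^{tDF}$, the weights can be read from the limit of the linearized system. The observer is \textit{averaging} if $W_i=I_3/N$ for all $i$.

\begin{Definition}\label{d2}
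An observer is \textit{drift-free} if for every $\eta>0$ there is $\delta>0$ with the following property. Under any measurement error of size at most $\delta$, the solution from $(\tilde R,z)=(\bI,0)$ satisfies $\|\tilde R_i(t)-I_3\|_F\le\eta$ for all $i$ and all $t\ge0$.
\end{Definition}

The problem is to find, for given weights, the least number of persistent states of a drift-free regular observer, and to attain it by a distributed and globally convergent scheme in the averaging case.

\begin{rmk}
The Euclidean counterpart $\dot x=-H(H^Tx+e)$ conserves $\one^Tx$ for every error $e(t)$, and its disagreement is bounded in proportion to $\sup\|e\|$ when it starts from agreement. It is therefore averaging and drift-free without any internal state.
\end{rmk}

\section{Drift of the Common Orientation}\label{s4}
\subsection{Response to Slowly Varying Errors}
Fix a regular observer. For $z\in Z$ near $0$, let $W(z)$ and $K(z)$ be the derivatives at $r=0$ of $\psi(R_\infty(e^r,z))$ and $z_\infty(e^r,z)$, respectively. They are smooth in $z$, $W(0)=W$, and $K(z)$ takes values in the tangent space of $Z$ at $z$. By \eqref{sym},
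\begin{equation}\label{WK}
W(z)(\one\otimes a)=a,\qquad K(z)(\one\otimes a)=0 .
\end{equation}
Consider the following control system on $SO(3)^N\times Z$, with input $v\in\fg$:
\begin{equation}\label{red}
\begin{aligned}
g_i'&=g_i[r_i]^\times,\qquad r:=v-\one\otimes W(\bar z)v,\\
\bar z'&=-K(\bar z)v .
\end{aligned}
\end{equation}
We denote its right-hand side by $X_v(g,\bar z)$, which is linear in $v$. The next lemma shows that measurement errors can make the observer follow any trajectory of \eqref{red}.

\begin{lem}\label{l1}
After shrinking $Z$ around $0$, the following holds. Let $(g,\bar z)$ solve \eqref{red} on $[0,T]$, with $\bar z(0)=0$ and piecewise continuous $v$. Apply the measurement error
\begin{equation}\label{E}
E_k(t)=g_j(\varepsilon t)g_i(\varepsilon t)^T .
\end{equation}
Then, as $\varepsilon\to0$, the solution of \eqref{err} from $(g(0),0)$ satisfies $\tilde R_i(t)=g_i(\varepsilon t)+O(\varepsilon)$ and $z(t)=\bar z(\varepsilon t)+O(\varepsilon)$, uniformly on $[0,T/\varepsilon]$.
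\end{lem}
\begin{proof}
Let $S_i(t):=g_i(\varepsilon t)^T\tilde R_i(t)$. Then $Y_k=S_j^TS_i$, and $x:=(S,z)$ satisfies
\[
\dot x=F(x)+\varepsilon G(x)r(\varepsilon t),\qquad x(0)=(\bI,0).
\]
Here $F$ is the vector field of \eqref{err} under exact measurements, and $G(x)r:=(-[r_1]^\times S_1,\dots,-[r_N]^\times S_N,0)$.

Take the coordinates of Fact \ref{f1} at $(\bI,0)$. There are a matrix $P\succ0$ and a neighborhood $\mathcal O$ on which $PB+B^TP\preceq-I$. Shrink $Z$ so that $\{\bI\}\times Z\subset\mathcal O$, and fix a compact neighborhood in $\mathcal O$ of the curve $(\bI,\bar z(s))$. While $x$ remains in it,
\[
\tfrac{d}{dt}(b^TPb)\le-\|b\|^2+O(\varepsilon)\|b\| .
\]
Since $b(0)=0$, this gives $b=O(\varepsilon)$. Hence, with $s=\varepsilon t$,
\begin{equation}\label{slow}
\frac{da}{ds}=(D\Phi\,G)\big|_{(a,0)}\,r(s)+O(\varepsilon).
\end{equation}
Identify $\mathcal A$ with $SO(3)\times Z$. At $a=(I_3,\bar z(s))$, the first term of \eqref{slow} equals $(-[W(\bar z)r]^\times,-K(\bar z)r)$, which is $(0,\bar z')$ by \eqref{WK}. Thus $(I_3,\bar z(s))$ solves \eqref{slow} without its remainder. Gronwall's inequality gives $a=(I_3,\bar z(s))+O(\varepsilon)$. For small $\varepsilon$, $x$ therefore stays in the compact neighborhood up to $s=T$, and the claim follows.
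\end{proof}

\begin{rmk}\label{r2}
The size of \eqref{E} is the largest value of $\|g_i-g_j\|_F$ over the edges and over $[0,T]$. It is small whenever the $g_i$ stay close to each other, however far they travel together. After time $T/\varepsilon$, the error may be set to $I_3$.
\end{rmk}

\subsection{Observers Without Persistent States}
We first need an algebraic lemma. It is an elementary case of the factorization problem for compact Lie algebras \cite{Onishchik69}. For $N=2$, it is closely related to the triviality of Rota--Baxter operators on compact simple Lie algebras \cite{Skresanov25}. We give a direct proof.

\begin{lem}\label{l2}
Let $\fh\ne\fg$ be a subalgebra with $\fh+\mathcal D=\fg$. Then there is an agent $\ell$ such that either $\fh=\{r:r_\ell=0\}$, or $\fh=\{r:P_ar_\ell=0\}$ for some unit vector $a$.
\end{lem}
\begin{proof}
Let $q:=\dim\fh^\perp\in\{1,2,3\}$. For $r\in\fh$, the map $[r,\cdot]$ is skew-symmetric and preserves $\fh$, so it preserves $\fh^\perp$. This defines a homomorphism $\fh\to\mathfrak{so}(q)$. Its kernel $\mathfrak n$ is an ideal of $\fh$ that commutes with $\fh^\perp$, and hence an ideal of $\fg$. Since $(\R^3,\times)$ is simple, $\mathfrak n=\{r:r_i=0\ \forall i\in J\}$ for some set $J$ of agents. Counting dimensions,
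\[
q\le3|J|\le q+q(q-1)/2 .
\]
This excludes $q=1$. If $|J|=1$, then $\fh$ has one of the two stated forms.

Otherwise $q=3$, $J=\{\ell,\ell'\}$, and $\fh/\mathfrak n\cong\mathfrak{so}(3)$ is simple. Each of its projections $r_\ell$, $r_{\ell'}$ is then zero or an isomorphism. If one is zero, $\fh$ has the first stated form. If neither is, then $\fh=\{r:r_{\ell'}=Cr_\ell\}$, where $C$ is an automorphism of $(\R^3,\times)$, that is, a rotation. An axis $a$ of $C$ gives $\one\otimes a\in\fh\cap\mathcal D$. This is impossible, since $\dim\fh=3N-3$ and $\fh+\mathcal D=\fg$.
\end{proof}

Let $Q:[0,1]\to SO(3)$ be a smooth path with $Q(0)=I_3$. We say that $Q$ \textit{can be imposed} if, for every $\delta>0$, there are $\varepsilon>0$ and a measurement error of size at most $\delta$ such that the solution from $(\bI,0)$ satisfies
\[
\|\tilde R_i(t)-Q(\varepsilon t)\|_F\le\delta\quad\text{for all $i$ and } t\in[0,1/\varepsilon].
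\]
If a nonconstant path can be imposed, the observer is not drift-free.

\begin{thm}\label{t1}
Consider a regular observer with $m=0$, under Assumption \ref{a1}. Then exactly one of the following cases occurs:
\begin{enumerate}[i)]
\item There is an agent $\ell$ with $W_i=0$ for all $i\ne\ell$.
\item Case i) fails, but there are an agent $\ell$ and a unit vector $a$ with $P_aW_i=0$ for all $i\neq\ell$. In this case, every smooth path of rotations about $a$ starting at $I_3$ can be imposed.
\item Neither of the above holds. In this case, every smooth path starting at $I_3$ can be imposed.
\end{enumerate}
Moreover, if the observer is drift-free, then case i) holds and $R_\infty(\tilde R,0)=\tilde R_\ell$ for all $\tilde R$ near $\bI$.
\end{thm}
\begin{proof}
For $m=0$, system \eqref{red} is $g_i'=g_i[r_i]^\times$ with arbitrary $r\in\ker W$. Its vector fields and their iterated brackets span the left-invariant fields of the subalgebra $\fh$ generated by $\ker W$.

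Write $Q'=Q[c(s)]^\times$, and suppose that $\one\otimes c(s)\in\fh$ for all $s$. By Fact \ref{f2}, the curve $(Q,\dots,Q)$ is a uniform limit of trajectories of \eqref{red}. By Lemma \ref{l1} and Remark \ref{r2}, $Q$ can be imposed.

Since $r-\one\otimes Wr\in\ker W$ for all $r$, the inclusion $\ker W\subset\{P_ar_\ell=0\}$ is equivalent to $P_aWr=P_ar_\ell$ for all $r$, that is, to $P_aW_i=0$ for $i\ne\ell$. The same holds with $I_3$ in place of $P_a$. Also, $\fh+\mathcal D=\fg$. By Lemma \ref{l2}, cases i), ii) and iii) therefore correspond to $\fh=\{r_\ell=0\}$, $\fh=\{P_ar_\ell=0\}$ and $\fh=\fg$. The second of these contains $\one\otimes a$, and the third contains $\mathcal D$. This proves the first part.

Now let the observer be drift-free, so that case i) holds. Take $\delta$ from Definition \ref{d2} with $\eta=1$. Let $\mathcal S$ be the closure of the set of states reachable from $(\bI,0)$, under errors of size at most $\delta$, with $(Y,z)$ remaining in a compact subset of the neighborhood of Definition \ref{d1}. By continuous dependence on initial conditions, a state reachable in this way from a point of $\mathcal S$ belongs to $\mathcal S$.

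Let $S=e^p$, where $p\in\fg$ is small and $p_\ell=0$, and let $Q:=R_\infty(S,0)$. Apply first the constant error $E_k=S_j^TS_i$. The variables $(S_i\tilde R_i,z)$ then follow the error-free dynamics from $(S,0)$. Hence $\tilde R_i\to S_i^TQ$ and $z\to0$, and this limit lies in $\mathcal S$.

Next, let $g_i(s):=\exp(-(1-s)[p_i]^\times)Q$ for $s\in[0,1]$. Since $g_\ell$ is constant, $g$ is a trajectory of \eqref{red}. It starts at the limit just found, and the size of \eqref{E} is $O(\|p\|)$. Lemma \ref{l1} gives $(Q,\dots,Q,0)\in\mathcal S$. By \eqref{sym} and induction, the same holds for all powers of $Q$. If $Q\ne I_3$, some power has a rotation angle of at least $\pi/2$, and is thus at distance at least $2$ from $I_3$. This contradicts $\eta=1$. Hence $R_\infty(S,0)=I_3=S_\ell$, and \eqref{sym} removes the restriction $p_\ell=0$.
\end{proof}

We now apply this result to the observers of \cite{BT23}. Let $\mathcal G$ be a tree. The hybrid observer is built from an edge potential $U$ with the following properties.

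\begin{cnd}\label{c1}
The function $U:SO(3)\times\R\to\R_{\ge0}$ is smooth, has compact sublevel sets, and vanishes only at $(I_3,0)$, where its Hessian is positive definite. There are a nonempty finite set $\Xi\subset\R$ and $\delta_h>0$ such that
\[
\mu(R,\xi):=U(R,\xi)-\min_{\bar\xi\in\Xi}U(R,\bar\xi)>\delta_h
\]
at every other critical point of $U$.
\end{cnd}

The potential used in \cite{BT23,WT22} is
\[
U(R,\xi)=\mathrm{tr}\big(A(I_3-R\,\mathcal R(\xi,u))\big)+\tfrac\gamma2\xi^2,
\]
with $A\succ0$ and $\gamma>0$. Parameters for which the gap $\delta_h$ exists are given in \cite[Proposition 2]{WT22}. Its quadratic part at $(I_3,0)$ is $\frac12(y+\xi u)^T(\mathrm{tr}(A)I_3-A)(y+\xi u)+\frac\gamma2\xi^2$, where $R=\exp([y]^\times)$, and this is positive definite.

Define $\Psi_k\in\R^3$ by
\[
\tfrac{d}{dt}U\big(Y_k\exp(t[y]^\times),\xi_k\big)\big|_{t=0}=2y^T\Psi_k\quad\forall y\in\R^3,
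\]
and let $\Psi$ stack the $\Psi_k$. Let $\bH(Y)$ be the block matrix whose $(i,k)$ block is $I_3$ for $k\in\mathcal M_i^+$, $-Y_k$ for $k\in\mathcal M_i^-$, and zero otherwise. The hybrid observer of \cite{BT23} flows according to
\begin{equation}\label{bt}
\sigma=-k_R\bH(Y)\Psi,\qquad\dot\xi_k=-k_\xi\,\partial_\xi U(Y_k,\xi_k),
\end{equation}
with $k_R,k_\xi>0$. It resets $\xi_k$ to a minimizer of $U(Y_k,\cdot)$ over $\Xi$ when $\mu(Y_k,\xi_k)\ge\delta_h$. The continuous observer is obtained by taking $U=\mathrm{tr}(A(I_3-R))$ and omitting $\xi$.

\begin{pro}\label{p1}
On a tree, both observers of \cite{BT23} are regular and averaging, with $m=0$. For each edge $k$, every smooth path starting at $I_3$ can be imposed by errors on edge $k$ alone.
\end{pro}
\begin{proof}
Near $(I_3,0)$ one has $\mu\le U<\delta_h$, so there are no jumps. Write $\tilde R=e^r$ and $\bar r=(H^T\otimes I_3)r$. The linearization conserves $\sum_ir_i$, because $\one^TH=0$. In the variables $(\bar r,\xi)$, its matrix is the product of $-\mathrm{diag}(\frac{k_R}{2}H^TH\otimes I_3,\,k_\xi I_M)$ and the Hessian of $\sum_kU$, with the $\xi$ blocks omitted for the continuous observer. The product of a negative definite and a positive definite matrix is Hurwitz. This proves the first statement.

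Removing edge $k$ splits the agents into two groups, of sizes $w_1N$ and $w_2N$. Consider the elements of $\fg$ that are constant on each group, written as pairs. Then $(w_2a,-w_1a)\in\ker W$ for all $a\in\R^3$. The bracket of two such elements is $(w_2^2c,w_1^2c)$, with $c=a\times a'$. Since $w_1+w_2=1$,
\[
(w_2^2c,w_1^2c)-(w_2-w_1)(w_2c,-w_1c)=w_1w_2(c,c).
\]
The subalgebra generated by these inputs thus contains $\mathcal D$, and the first part of the proof of Theorem \ref{t1} applies with these inputs only. The $g_i$ then coincide within each group, so \eqref{E} equals $I_3$ on all other edges.
\end{proof}

\begin{rmk}
Proposition \ref{p1} does not conflict with \cite{BT23}, where the measurements are exact. Note also that $Y_k=I_3+O(\varepsilon)$ in Lemma \ref{l1}. The drift therefore cannot be detected by placing a threshold on the measured disagreement.
\end{rmk}

\subsection{The Minimal Number of Persistent States}
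By Theorem \ref{t1}, a drift-free regular observer in which two agents have nonzero weights must have persistent states. We now count them. Let $d(W)$ be the largest dimension of a subalgebra of $\fg$ contained in $\ker W$.

\begin{thm}\label{t2}
Let $\mathcal G$ be connected, let Assumption \ref{a1} hold, and let $\sum_iW_i=I_3$. The least number of persistent states of a drift-free regular observer, possibly centralized, with weights $W$ is
\[
m^*(W)=3(N-1)-d(W).
\]
\end{thm}
\begin{proof}
We begin with the lower bound. Consider a drift-free regular observer with weights $W$ and $m$ persistent states, and let $\mathfrak k:=\ker W\cap\ker K(0)$. Then $\dim\mathfrak k\ge3(N-1)-m$. It suffices to show that the subalgebra generated by $\mathfrak k$ lies in $\ker W$.

Let $\beta_0$ be an iterated bracket of elements $v^1,\dots,v^p$ of $\mathfrak k$, and let $V$ be the same iterated bracket of the fields $X_{v^1},\dots,X_{v^p}$. All these fields are invariant under left translation of $g$. Hence the $g_i$-component of $V$ has the form $g_i[\beta_i(\bar z)]^\times$, for a smooth map $\beta:Z\to\fg$. For $v\in\mathfrak k$, the field $X_v$ is tangent to $\{\bar z=0\}$, where it is the left-invariant field of $v$. It follows that $\beta(0)=\beta_0$.

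By \eqref{red}, the $g_i$-component of the field $V-X_{\beta(\bar z)}$ is
\[
g_i[W(\bar z)\beta(\bar z)]^\times ,
\]
with the same vector for all $i$. Its integral curve from $(\bI,0)$ therefore has $g_1=\dots=g_N=:Q(s)$, and $Q'(0)=[W\beta_0]^\times$. Suppose that $W\beta_0\ne0$, and fix a small $T>0$ with $Q(T)\neq I_3$. By Fact \ref{f2}, this integral curve is a uniform limit on $[0,T]$ of trajectories of \eqref{red}. By Lemma \ref{l1} and Remark \ref{r2}, errors of arbitrarily small size bring all $\tilde R_i$ arbitrarily close to $Q(T)$. This contradicts Definition \ref{d2}. Hence $W\beta_0=0$, and $d(W)\ge3(N-1)-m$.

For the upper bound, write $\ker W=\fh\oplus\mathfrak m$, where $\fh$ is a subalgebra of dimension $d(W)$. Let $\Pi r:=r-\one\otimes Wr$. Let $\hat r(Y)$ be the minimum-norm least-squares solution of the equations $\hat r_i-\hat r_j=\psi(Y_k)$, and decompose
\[
-\Pi\hat r(Y)=\nu^{\fh}+\nu^{\mathfrak m},\qquad \nu^{\fh}\in\fh,\quad \nu^{\mathfrak m}\in\mathfrak m .
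\]
Define $J(y)$, for $y\in\fg$, by the property that the body velocity of $e^{y}$ is $J(y)\dot y$. It is a power series in $[y,\cdot]$ with $J(0)=I$. Consider the observer with $z\in\mathfrak m$ and
\[
\sigma_i=\exp(-[z_i]^\times)\nu_i^{\fh}+\big(J(z)\nu^{\mathfrak m}\big)_i,\qquad\dot z=\nu^{\mathfrak m}.
\]
If $\tilde R=e^r$ and the error has size at most $\delta$, then $\Pi\hat r=\Pi r+O(\|r\|^2+\delta)$. The linearization thus has $\dot r=-\Pi r$, and $z$ does not enter its right-hand side. Hence the observer is regular, with weights $W$ and $m=\dim\mathfrak m=3(N-1)-d(W)$.

Start from $(\bI,0)$, and let $\dot y=J(y)^{-1}\nu^{\fh}$, $y(0)=0$. As long as $y$ is small, it stays in $\fh$, because $\fh$ is a subalgebra. Differentiation shows that $\tilde R=e^ye^z$. Consequently, $q:=y+z\in\ker W$ satisfies
\[
\dot q=-q+O(\|q\|^2+\delta).
\]
For small $\delta$, it follows that $q$, and hence $y$ and $z$, are $O(\delta)$ for all $t\ge0$. The observer is drift-free.
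\end{proof}

\begin{pro}\label{p2}
One has $m^*(W)\le2(N-1)$ for all weights. If $W_i=w_iI_3$ with $w_i\ge0$, and exactly $\kappa$ of the $w_i$ are positive, then
\[
m^*(W)=2(\kappa-1).
\]
In particular, $m^*=2(N-1)$ for averaging observers.
\end{pro}
\begin{proof}
For each $i$, choose $a_i\neq0$ with $W_ia_i\in\R e_3$. The subspace $\{r:r_i\in\R a_i\ \forall i\}\cap\ker W$ is abelian and has dimension at least $N-1$. This proves the first claim. For scalar weights, take $a_i=e_3$ when $w_i>0$, and leave $r_i$ free when $w_i=0$. This gives
\[
d(W)\ge3(N-\kappa)+\kappa-1 .
\]

For the reverse inequality, project a subalgebra contained in $\ker W$ onto the $\kappa$ factors with positive weight, and call the image $\fh$. It suffices to show that $\dim\fh\le\kappa-1$. For $r,r'\in\fh$, one has $\sum_iw_ir_i=0$ and $\sum_iw_i\,r_i\times r_i'=0$. For $a\in\R^3$, define $T_a:\fh\to\R^\kappa$ by $(T_ar)_i:=\sqrt{w_i}\,a^Tr_i$. Then, for all $a,b\in\R^3$,
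\begin{multline}\label{iso}
(T_ar)^TT_br'-(T_br)^TT_ar'\\=(a\times b)^T\sum_iw_i\,r_i\times r'_i=0 .
\end{multline}
Choose $a$ so that $T_a$ has maximal rank, and let $r\in\ker T_a$. By \eqref{iso}, $T_br$ is orthogonal to the range of $T_a$.

Suppose that $T_br\ne0$ for some $b$. For small $t\ne0$, the range of $T_{a+tb}$ contains $T_{a+tb}(r/t)=T_br$, together with vectors close to a basis of the range of $T_a$. This contradicts the maximality of the rank. Hence $T_br=0$ for all $b$, and so $r=0$. Thus $T_a$ is injective. Its range is orthogonal to the vector $(\sqrt{w_i})_i$, which gives $\dim\fh\le\kappa-1$.
\end{proof}

\section{Hybrid Drift-free Attitude Estimation}\label{s5}
The observer in the proof of Theorem \ref{t2} is centralized and local. In this section, we attain the bound $2(N-1)$ on a tree with a distributed and global scheme. On any other connected graph, the scheme can be run on a spanning tree.

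\subsection{Observer Design}
The idea is to conserve the sum of the Euler angles of the corrections that the agents have accumulated. Let
\[
C(\alpha):=\mathcal R(\alpha_3,e_3)\mathcal R(\alpha_2,e_2)\mathcal R(\alpha_1,e_1).
\]
Then $\dot C=C[\Gamma(\alpha_1,\alpha_2)\dot\alpha]^\times$, where
\[
\Gamma(\phi,\theta):=\begin{bmatrix}1&0&-\sin\theta\\0&\cos\phi&\sin\phi\cos\theta\\0&-\sin\phi&\cos\phi\cos\theta\end{bmatrix}.
\]
The matrix $\Gamma$ does not depend on the yaw angle $\alpha_3$, so only two angles have to be stored. Summing over the columns, one finds
\begin{equation}\label{Gb}
\|\Gamma-I_3\|_F^2=4-2\cos\phi-2\cos\phi\cos\theta\le2(\phi^2+\theta^2).
\end{equation}
Choose
\begin{equation}\label{rho}
0<\rho\le\min\Big\{\frac1{6\bar d},\ \frac14\sqrt{\lambda/\bar d}\Big\}.
\end{equation}
Let $\chi:SO(3)\to[0,1]$ be smooth, with $\chi(R)=0$ if $\|R-I_3\|_F\le\rho/2$ and $\chi(R)=1$ if $\|R-I_3\|_F\ge\rho$. Set $\Theta(R):=I_3+\chi(R)(R-I_3)$, so that $\|\Theta(R)-R\|\le\rho$.

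Each edge carries $\xi_k\in\R$ and a new variable $\zeta_k\in\R^2$, with $\|\zeta_k\|\le\rho$. Both are stored by the head of the edge and sent to its tail. While $\mu(Y_k,\xi_k)\le\delta_h$ for all $k$, the estimates follow \eqref{obs} with
\begin{equation}\label{flow}
\begin{aligned}
\sigma_i&=\Gamma(x_i)\nu_i,\qquad x_i:=\sum_kh_{ik}\zeta_k,\\
\nu_i&=-k_R\sum_{k\in\mathcal M_i^+}\Psi_k+k_R\sum_{k\in\mathcal M_i^-}\Theta(Y_k)\Psi_k,\\
\dot\xi_k&=-k_\xi\,\partial_\xi U(Y_k,\xi_k),\qquad
\dot\zeta_k=-k_R[I_2\ \ 0]\Psi_k .
\end{aligned}
\end{equation}
The jumps are
\begin{equation}\label{jump}
\begin{aligned}
\xi_k^+&\in\arg\min_{\bar\xi\in\Xi}U(Y_k,\bar\xi)&&\text{if }\mu(Y_k,\xi_k)\ge\delta_h,\\
\zeta_k^+&=0&&\text{if }\|\zeta_k\|=\rho ,
\end{aligned}
\end{equation}
and each of them leaves the other variables unchanged. Agent $i$ uses only the variables of its own edges.

\subsection{Stability Analysis}
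Let $U_R:=\sum_kU(\bar R_k,\xi_k)$.

\begin{thm}\label{t3}
Let $\mathcal G$ be a tree, let $k_R,k_\xi>0$, and suppose that Assumption \ref{a1}, Condition \ref{c1} and \eqref{rho} hold. Then the observer \eqref{flow}--\eqref{jump} has the following properties:
\begin{enumerate}[i)]
\item Under exact measurements, the set $\{\bar R_k=I_3,\ \xi_k=0\ \forall k\}$ is globally asymptotically stable, each solution has finitely many jumps, and the $\tilde R_i$ converge to a common constant orientation.
\item There are $c,\delta_0>0$ such that, if $\delta\le\delta_0$, $U_R(0)\le\delta^2$, and the measurement error has size at most $\delta$, then
\[
\|\tilde R_i(t)-\tilde R_i(0)\|_F\le c\,\delta\quad\text{for all $i$ and } t\ge0,
\]
whatever the initial values $\|\zeta_k(0)\|\le\rho$. In particular, the observer is drift-free.
\item The observer is regular and averaging, with $2(N-1)$ persistent states. No drift-free regular averaging observer has fewer.
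\end{enumerate}
\end{thm}
\begin{proof}
We start with item i), where $Y_k=\bar R_k$. One has $\dot{\bar R}_k=\bar R_k[\sigma_i-\bar R_k^T\sigma_j]^\times$. With $w:=\bH(\bar R)\Psi$, this gives, during flows,
\[
\dot U_R=2w^T\sigma-k_\xi\|\partial_\xi U_R\|^2 .
\]
The matrix $\bH(\bar R)$ equals $H\otimes I_3$ multiplied on the left by $\mathrm{diag}(\tilde R_i^T)$ and on the right by the block diagonal matrix of the errors $\tilde R_i$ of the heads. Hence $\|w\|^2\ge\lambda\|\Psi\|^2$.

By \eqref{flow}, $\nu=-k_R(w+w')$, where $w'$ collects the terms $\Theta(Y_k)-Y_k$. By \eqref{rho},
\[
\|w'\|\le\rho\sqrt{\bar d}\,\|\Psi\|\le\|w\|/4 .
\]
Since $\|x_i\|\le\bar d\rho$, \eqref{Gb} and \eqref{rho} give $\|\Gamma(x_i)-I_3\|\le1/4$. Therefore $w^T\sigma\le-k_R(\frac34-\frac5{16})\|w\|^2$, and
\begin{equation}\label{dec}
\dot U_R\le-\tfrac78k_R\lambda\|\Psi\|^2-k_\xi\|\partial_\xi U_R\|^2 .
\end{equation}
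A jump of $\xi_k$ decreases $U_R$ by at least $\delta_h$, and a reset of $\zeta_k$ does not change it. Hence the set is stable, solutions are bounded, and $\xi$ jumps finitely often. Since $\dot\zeta_k$ is bounded, the time between two resets of the same $\zeta_k$ is bounded below. Flow is possible whenever no jump is enabled, so maximal solutions are defined for all $t\ge0$.

After the last jump of $\xi$, the pair $(\bar R,\xi)$ is Lipschitz in $t$. By \eqref{dec} and Barbalat's lemma, the gradient of $U_R$ tends to zero. Every limit point of $(\bar R_k,\xi_k)$ is thus a critical point of $U$ with $\mu\le\delta_h$. By Condition \ref{c1}, it is $(I_3,0)$. This minimum is nondegenerate, so near it \eqref{dec} gives $\dot U_R\le-c_1U_R$ for some $c_1>0$. Hence $\sigma$ and $\dot\zeta$ decay exponentially. It follows that there are finitely many resets and that each $\tilde R_i$ converges. The limits agree because $\bar R_k\to I_3$.

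We turn to item ii). The constants below depend only on the graph and the design parameters. By \eqref{Y}, $\|Y_k-\bar R_k\|_F\le\delta$. The right-hand sides of \eqref{flow} are locally Lipschitz in $Y$, uniformly in $\zeta$. Near the minimum of $U_R$, \eqref{dec} therefore becomes
\[
\dot U_R\le-c_1U_R+c_2\delta\sqrt{U_R}.
\]
For small $\delta_0$, this keeps $U_R=O(\delta^2)$, and hence $\mu(Y_k,\xi_k)<\delta_h$, for all time. Thus $\xi$ never jumps, any two errors $\tilde R_i$ differ by $O(\delta)$, and $\Theta(Y_k)=I_3$. Then $\nu=-k_R(H\otimes I_3)\Psi$, so that, whatever the measurement error,
\begin{equation}\label{cons}
\sum_i\nu_i=0,\qquad\dot x_i=[I_2\ \ 0]\nu_i .
\end{equation}

Consider an interval without resets that starts at $t_0$. Define
\[
\Delta_i(t):=\int_{t_0}^t\nu_i\,d\tau,\qquad\alpha_i(t):=(x_i(t_0),0)+\Delta_i(t),
\]
and let $\Delta:=\max_i\|\Delta_i\|$. By \eqref{cons}, $\sum_i\Delta_i=0$ and the first two entries of $\alpha_i(t)$ are $x_i(t)$. Hence $C(\alpha_i)$ and $\tilde R_i$ have the same body velocity $\sigma_i$. With $\Gamma_i:=\Gamma(x_i(t_0))$, one obtains
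\begin{align*}
\tilde R_i(t_0)^T\tilde R_i(t)&=C(\alpha_i(t_0))^TC(\alpha_i(t))\\
&=I_3+[\Gamma_i\Delta_i]^\times+O(\Delta^2).
\end{align*}
The left-hand sides for different agents differ by $O(\delta)$. Setting $y:=\Gamma_1\Delta_1$, it follows that
\[
\Delta_i=\Gamma_i^{-1}y+O(\delta+\Delta^2).
\]
Summing over $i$ and using $\|\Gamma_i^{-1}-I_3\|\le1/3$ gives $y=O(\delta+\Delta^2)$, and so $\Delta=O(\delta+\Delta^2)$. Since $\Delta$ is continuous and $\Delta(t_0)=0$, one has $\Delta=O(\delta)$ on the whole interval, regardless of its length. Thus $\tilde R_i$ and $x_i$ move by $O(\delta)$ on this interval. So does $\zeta$, because $x=(H\otimes I_2)\zeta$ and $H$ has full column rank.

Suppose that some edge is reset twice, and consider the first such second reset. It is preceded by at most $M$ resets, and hence by at most $M+1$ intervals of flow. Since its first reset, the corresponding $\zeta_k$ has moved from $0$ by at most $(M+1)O(\delta)$. This is less than $\rho$ for small $\delta_0$, a contradiction. There are therefore at most $M$ resets in total. Adding the bounds over at most $M+1$ intervals proves item ii).

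For item iii), let $z=(\xi,\zeta)$. Near $Y_k=I_3$, $z=0$, there are no jumps, and \eqref{flow} vanishes when all $Y_k=I_3$ and $\xi=0$. Take $Z$ to be a neighborhood of $0$ in $\{\xi=0\}$. The linearization in $(r,\xi)$ is that of \eqref{bt}, treated in Proposition \ref{p1}. The variable $\zeta$ does not enter the linearized right-hand side, and it adds $2M$ zero eigenvalues. Hence the observer is regular and averaging, with $m=2(N-1)$. Minimality follows from Theorem \ref{t2} and Proposition \ref{p2}.
\end{proof}

\begin{rmk}
The variables $\xi_k$ and $\zeta_k$ have different roles. The former, taken from \cite{BT23,WT22}, remove the undesired equilibria caused by the topology of $SO(3)$, and then fade. The latter compensate for the non-commutativity of $SO(3)$, which is present in every neighborhood of agreement, and they persist.
\end{rmk}

\section{Illustrative Example}\label{s6}
For the observers of \cite{BT23}, the drift under a slow error can be computed in closed form. Let edge $k$ split the tree into groups of sizes $w_1N$ and $w_2N$. Given $\theta\in(0,\pi/2)$, choose $\theta_1>0>\theta_2$ with $\theta_1-\theta_2=\theta$ and $w_1\sin\theta_1+w_2\sin\theta_2=0$. Let
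\[
c:=w_1\cos\theta_1+w_2\cos\theta_2=\sqrt{1-2w_1w_2(1-\cos\theta)} .
\]
For the agents in group $p\in\{1,2\}$, set
\[
g_i(s):=\mathcal R(s,e_3)\,\mathcal R(\theta_p,e_1)\,\mathcal R(-cs,e_3).
\]
The body velocity of $g_i$ is $\mathcal R(cs,e_3)[0\ \ \sin\theta_p\ \ \cos\theta_p-c]^T$, whose average over the agents is zero. Hence $g$ solves \eqref{red}.

The error \eqref{E} acts on edge $k$ only. It is a rotation by the fixed angle $\theta$ about an axis that turns uniformly in the plane orthogonal to $e_3$, so its rotation vector has zero mean. Nevertheless, $g_i(s)$ stays within the angle $\theta$ of $\mathcal R((1-c)s,e_3)$. By Lemma \ref{l1}, starting from $g(0)$ and in the limit $\varepsilon\to0$, the common orientation advances by
\[
2\pi(1-c)=\pi w_1w_2\theta^2+O(\theta^4)
\]
per revolution of the axis, independently of the gains and of $A$.

For the five-agent path simulated in \cite{BT23}, an error of $5^\circ$ on the edge $(2,3)$ gives about $0.33^\circ$ per revolution, and a half turn after about $550$ revolutions. For sufficiently small $\theta$, the observer \eqref{flow}--\eqref{jump} keeps the displacement of order $\theta$ for all time.

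\section{Conclusions}\label{s7}
We have studied whether the common orientation of a leaderless attitude observer stays in place under small errors in the relative measurements. Among regular observers, those without persistent states either drift or let one agent dictate this orientation. The number of persistent states needed for given weights $W$ is the codimension in $\ker W$ of a largest subalgebra contained in it, and it equals $2(N-1)$ for averaging. On trees, this number is attained by a hybrid distributed observer with global asymptotic stability.

The lower bounds do not cover observers that are time-varying or nonsmooth near agreement, that converge more slowly than exponentially, or whose corrections depend on $\hat R_i$ or $\omega_i$ other than through $Y$. We have also assumed exact angular velocities, since gyroscope errors are a separate source of drift. Extending the bounds to these settings is left for future work.

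\end{document}
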